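# A Short Convergence Proof for Sparse Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** CEPS is an algorithm of Sha, Zhou, Kong, and Li for sparse decentralized federated learning. Their main theorem bounds the averaged squared gradient at the mean of the local models, and its proof rests on the decay of long products of stochastic matrices. We give a short, self-contained proof that forms no such product. The disagreement between nodes is measured by one scalar, the diameter of the models in two consecutive rounds. A telescoping sum and a path inequality bound this scalar, and one descent step finishes the argument. The proof recovers the original bound with smaller constants. It also lowers the threshold on the penalty parameter from exponential to polynomial in the number of nodes.

## I. Introduction

In decentralized federated learning (DFL), $m$ nodes train a common model by alternating local computation with averaging over neighbours. The algorithm CEPS of Sha, Zhou, Kong, and Li [1] keeps the local models sparse, so that they can be sent by one-bit compressive sensing (1BCS). Each node also adds noise for privacy, communicates only once in $k_0$ steps, and listens only to a random subset of its neighbours.

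The last feature is what makes the analysis difficult. A single round need not connect the network, and it preserves the mean of the models only in expectation. The main theorem of [1], its Theorem 1, shows that the mean nevertheless becomes approximately stationary, provided that every $B+1$ consecutive rounds together connect the network. This paper gives a simpler proof of that theorem. The privacy results of [1] are independent of it and are not revisited.

### A. Prior Arts

We first review existing convergence proofs and then the ideas that our argument borrows.

*1) The Original Proof:* The only earlier proof of the theorem known to us is the one in [1], which follows the analysis of decentralized stochastic gradient descent in [2]. It unrolls the iteration back to time zero and imports from [3, Corollary 2] the geometric convergence of products of stochastic matrices. It then estimates the diagonal and cross terms of the resulting double sums. The later paper [4] treats a different algorithm, with increasing penalties.

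*2) Time-Varying Networks:* The analyses in [5], [6], [7] require every mixing matrix to be doubly stochastic, and they take contraction over a window as a hypothesis. They therefore do not apply directly to CEPS. Matrices that are doubly stochastic only in expectation are treated in [8], which proves asymptotic convergence for convex losses with bounded subgradients. That work also measures disagreement by a diameter, but bounds it through matrix products. Nonconvex rates for uniform sampling on the complete graph are given in [9].

*3) Energy Methods:* Averaging reduces the variance of the models by an explicit quadratic form. This is shown in [10, Lemma 1] for doubly stochastic matrices, where it leads to polynomial consensus times, and in [11, Theorem 3] for random matrices. Bounding such a form from below by applying Cauchy–Schwarz along a path is classical [12], and it is used for consensus in [13]. We rely on both ideas. The final step, in which a gradient term is absorbed into the left side, is as in [1], [2].

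### B. Our contribution

We apply the energy method to the distances between a node's *new* model and the *old* models it received. These distances already contain the gradient step, the projection, and the noise. So there is no need to prove a contraction for pure averaging and then propagate perturbations through it. Table I compares the two proofs.

- *A shorter argument.* Two elementary lemmas and one descent inequality suffice. No result from [1] or from consensus theory is invoked.
- *A single unknown.* One diameter controls the consensus error, the random drift of the mean, and the second-order term of the descent inequality.
- *A stronger bound.* The threshold on the penalty parameter becomes polynomial, and the factor $k_0$ disappears from the error term.

**Table I. Comparison of the two proofs.**

| | Proof in [1] | This paper |
|---|---|---|
| Imported result | [3, Corollary 2] | None |
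| Lemmas | 4 | 2 |
| Products of mixing matrices | Of every length | None |
| Uses of the descent inequality | 3 | 1 |
| Threshold on $c$ | At least $6400\,m^{2mB+2}\ell$ | $288\,m^6(B+1)^4\ell$ |

### C. Organization

Section II fixes the notation and Section III recalls the algorithm. Section IV states the theorem and discusses its hypotheses, and Section V concludes. The complete proof is in Appendices A–C.

## II. Preliminaries

### A. Notation

Vectors carry the Euclidean norm and matrices the Frobenius norm, both written $\|\cdot\|$. The all-ones vector in $\mathbb R^m$ is $\mathbf 1$. For a sequence $Z=(Z_a)$ of random scalars, vectors, or matrices and an integer $T\ge1$, put

$$\|Z\|_T:=\Big(\frac1T\sum_{a=0}^{T-1}\mathbb E\|Z_a\|^2\Big)^{1/2}.$$

This is an $L^2$ norm, so the triangle and Cauchy–Schwarz inequalities apply to it.

### B. Sparse DFL

The nodes $V=\{1,\dots,m\}$, with $m\ge2$, form a connected undirected graph. The set $N_i$ consists of node $i$ and its neighbours. Node $i$ holds a loss $f_i:\mathbb R^n\to\mathbb R$ that is bounded below. We write

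$$f:=\sum_{i\in V}f_i,\qquad f^*:=\inf f,\qquad \nabla F(\mathbf W):=\big(\nabla f_1(\mathbf w_1),\dots,\nabla f_m(\mathbf w_m)\big),$$

where $\mathbf W=(\mathbf w_1,\dots,\mathbf w_m)\in\mathbb R^{n\times m}$. Sparse DFL restricts the models to the set $\Omega$ of vectors with at most $s$ nonzero entries. The projection $\mathbb P_\Omega$ keeps the $s$ entries of largest magnitude in each column, with ties broken by index. It commutes with multiplication by positive scalars.

## III. The CEPS Algorithm

### A. Update Rule

We use the parameter choices under which [1] analyses CEPS. Fix $c>0$, $\mu>0$, and an integer $k_0\ge1$, and start from $\mathbf W^0=\mathbf 0$. All nodes communicate at the steps $k=0,k_0,2k_0,\dots$. At such a step, node $i$ draws a set $N_i^k\subseteq N_i$ of size $t_i$ that contains $i$, and it uses the penalty $c/t_i$. Define

$$\mathbf A^k_{ji}:=\begin{cases}1/t_i,& j\in N_i^k,\\ 0,&\text{otherwise.}\end{cases}$$

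Each column of $\mathbf A^k$ sums to one, and each nonzero entry is at least $1/m$. When 1BCS decodes exactly, a communication step is

$$\mathbf U^k=c\,\mathbf W^k\mathbf A^k-\nabla F(\mathbf W^k\mathbf A^k),\qquad \mathbf W^{k+1}=\mathbb P_\Omega\Big(\frac{\mathbf U^k+\boldsymbol\Xi^k}{c}\Big),\tag{1}$$

where $\boldsymbol\Xi^k$ is the privacy noise. Every other step is

$$\mathbf U^k=\mathbf U^{k-1},\qquad \mathbf W^{k+1}=\mathbb P_\Omega\Big(\frac{\mathbf U^k+\mu\mathbf W^k}{c+\mu}\Big).\tag{2}$$

The mean model is $\boldsymbol\varpi^k:=\mathbf W^k\mathbf 1/m$.

### B. Projection and Noise Error

The error made at step $k$ is

$$\mathbf Q^k:=\begin{cases}\mathbb P_\Omega(\mathbf U^k+\boldsymbol\Xi^k)-\mathbf U^k,& k_0\mid k,\\ \mathbb P_\Omega(\mathbf U^k+\mu\mathbf W^k)-(\mathbf U^k+\mu\mathbf W^k),&\text{otherwise.}\end{cases}\tag{3}$$

The constant $e_\infty$ of [1, Lemma 2] serves there as an upper bound on $\|\mathbf Q^k\|^2$ for all $k\ge0$. We need only the smaller quantity

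$$e:=\sup_{k\ge0}\mathbb E\|\mathbf Q^k\|^2\le e_\infty .$$

If $e_\infty$ is read as a random supremum, it should be replaced by its expectation throughout.

## IV. Theoretical Analysis

### A. Convergence analysis

As in the proof in [1], the neighbour selection is balanced on average. That is, at every communication step,

$$\mathbb E\big[\mathbf A^k\mathbf 1\,\big|\,\mathbf W^k\big]=\mathbf 1.\tag{4}$$

In [1] this is not a numbered assumption. It enters the proofs of Lemmas 3 and 4 there as the statement that the freshly drawn matrix $\mathbf A^k$ has a doubly stochastic mean. Remark 1 below shows that no proof can do without it. The four numbered assumptions of [1] are as follows.

**Assumption 1.** Every $\nabla f_i$ is $\ell$-Lipschitz, where $\ell>0$.

**Assumption 2.** For all $\mathbf w$, we have $\frac1m\sum_{i}\|\nabla f_i(\mathbf w)-\frac1m\nabla f(\mathbf w)\|^2\le\zeta^2$.

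**Assumption 3.** Decoding is exact, so that the iterates obey (1) and (2).

**Assumption 4.** There is an integer $B\ge1$ such that, almost surely and for every $a\ge0$, the links $\{i,j\}$ with $j\in N_i^{bk_0}$ and $a\le b\le a+B$ form a connected graph on $V$.

Assumption 4 ignores the directions of the links, so strong connectivity is not required. The threshold of [1] and ours are, respectively,

$$c_0:=\frac{6400\,m^2\ell}{(1-\tau)^2}\quad\text{with }\tau:=(1-m^{-mB})^{1/B},$$

$$c_*:=32K^2\ell\quad\text{with }K:=3m^3(B+1)^2.$$

**Theorem 1.** *In the setting above, let Assumptions 1–4 hold. For every $c\ge c_*$ and $T\ge1$,*

$$\frac1T\sum_{a=0}^{T-1}\mathbb E\big\|\nabla f(\boldsymbol\varpi^{ak_0})\big\|^2\le\frac{4mc\,(f(\mathbf 0)-f^*)}{T}+\frac{m^2c_*\zeta^2}{c}+5me.\tag{5}$$

*Moreover, $c_*\le c_0$. In particular, every $c\ge c_0$ satisfies the bound of [1, Theorem 1],*

$$\frac1T\sum_{a=0}^{T-1}\mathbb E\big\|\nabla f(\boldsymbol\varpi^{ak_0})\big\|^2\le\frac{8mc\,(f(\mathbf 0)-f^*)}{T}+\frac{m^2c_0\zeta^2+16mck_0e_\infty}{c}.\tag{6}$$

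*Proof.* See Appendices A–C. ∎

### B. Neighbour Selection

The two remarks below are verified in Appendix D. The proof of Theorem 1 does not use them.

**Remark 1.** Without (4), bound (6) is false, even on the complete graph with three nodes.

**Remark 2.** Suppose that all $|N_i|$ are equal and that $t_i=t\ge2$. Let each node draw its $t-1$ partners uniformly and independently of the past. Then (4) holds, but Assumption 4 may fail, because a disconnected window can occur by chance. In this case Assumption 4 can be dropped, and (5) holds with $K:=8m^4$.

## V. Conclusion

The convergence theorem for CEPS follows from a telescoping sum, a path inequality, and one descent step. Working directly with the distances between consecutive models removes the matrix products from the analysis, and the exponential threshold on $c$ goes with them. We have not tried to optimize the polynomial that replaces it.

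## Appendix

### A. Basic Inequalities

We may assume $e<\infty$. By (1)–(3), Assumption 1, and induction, every $\mathbf W^k$ is then square integrable, so all expectations below are finite.

A subscript $a$ refers to step $ak_0$. Thus $\mathbf W_a:=\mathbf W^{ak_0}$, with columns $\mathbf w_{a,i}$, and likewise $\mathbf A_a:=\mathbf A^{ak_0}$ and $\mathbf x_a:=\boldsymbol\varpi^{ak_0}$. Define

$$\mathbf G_a:=c\,(\mathbf W_a\mathbf A_a-\mathbf W_{a+1}),\qquad \mathbf H_a:=\nabla F(\mathbf x_a\mathbf 1^\top).$$

Let $\delta_a$ be the diameter of the set of all $2m$ columns of $\mathbf W_a$ and $\mathbf W_{a+1}$, and put

$$v:=\sqrt m\,\|\delta\|_T,\qquad \gamma:=\|\nabla f(\mathbf x)\|_T .$$

The left side of (5) is $\gamma^2$.

The points $\mathbf x_a$ and $\mathbf x_{a+1}$ and the columns of $\mathbf W_a\mathbf A_a$ all lie in the convex hull of these $2m$ columns. Hence

$$\|\mathbf x_{a+1}-\mathbf x_a\|\le\delta_a,\qquad \|\mathbf W_a\mathbf A_a-\mathbf x_a\mathbf 1^\top\|\le\sqrt m\,\delta_a,\qquad \|\mathbf W_{a+1}-\mathbf x_a\mathbf 1^\top\|\le\sqrt m\,\delta_a.\tag{7}$$

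The columns of $\mathbf H_a$ have mean $\nabla f(\mathbf x_a)/m$, and by Assumption 2 their variance is at most $\zeta^2$. Hence

$$\|\mathbf H\|_T^2\le m\zeta^2+\gamma^2/m.\tag{8}$$

### B. Key Lemmas

The first lemma shows that a round of CEPS is an inexact gradient step.

**Lemma 1.** $\|\mathbf G-\mathbf H\|_T\le\sqrt e+\ell v$.

*Proof.* Let $\mathbf R^k:=c\mathbf W^{k+1}-\mathbf U^k$. By (1)–(3), we have $\mathbf R^k=\mathbf Q^k$ at communication steps, and

$$\mathbf R^k=\frac{c\,\mathbf Q^k+\mu\,\mathbf R^{k-1}}{c+\mu}$$

at all other steps. Convexity and induction give $\mathbb E\|\mathbf R^k\|^2\le e$ for every $k$. For $k=(a+1)k_0-1$ we have $\mathbf R^k=\nabla F(\mathbf W_a\mathbf A_a)-\mathbf G_a$. Also, $\|\nabla F(\mathbf W_a\mathbf A_a)-\mathbf H_a\|\le\ell\sqrt m\,\delta_a$ by Assumption 1 and (7). The triangle inequality gives the claim. ∎

The second lemma shows that small steps keep the models close together.

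**Lemma 2.** $cv\le K\|\mathbf G\|_T$.

*Proof.* Define

$$S_a:=\sum_j\|\mathbf w_{a,j}-\mathbf x_a\|^2,\qquad D_a:=\sum_{i,j}(\mathbf A_a)_{ji}\|\mathbf w_{a,j}-\mathbf w_{a+1,i}\|^2,\qquad \overline D:=\frac1T\sum_{a=0}^{T-1}\mathbb ED_a .$$

We bound $\overline D$ from above and from below.

*Part 1 (telescoping).* Write $\mathbf w_{a,j}-\mathbf x_a=(\mathbf w_{a,j}-\mathbf w_{a+1,i})+(\mathbf w_{a+1,i}-\mathbf x_a)$. Take squared norms, multiply by $(\mathbf A_a)_{ji}$, and sum over $i$ and $j$. Since the columns of $\mathbf A_a$ sum to one,

$$\sum_j(\mathbf A_a\mathbf 1)_j\|\mathbf w_{a,j}-\mathbf x_a\|^2=D_a+\|\mathbf W_{a+1}-\mathbf x_a\mathbf 1^\top\|^2+\frac2c\big\langle\mathbf G_a,\mathbf W_{a+1}-\mathbf x_a\mathbf 1^\top\big\rangle .$$

By (4), the left side has expectation $\mathbb ES_a$. The middle term on the right is at least $S_{a+1}$, because the mean minimizes the sum of squared distances. With (7), this gives

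$$\mathbb ED_a\le\mathbb ES_a-\mathbb ES_{a+1}+\frac{2\sqrt m}{c}\,\mathbb E\big[\delta_a\|\mathbf G_a\|\big].$$

Averaging over $a<T$ and using $S_0=0$ and Cauchy–Schwarz, we obtain

$$\overline D\le\frac{2v}{c}\,\|\mathbf G\|_T.\tag{9}$$

*Part 2 (a path).* For $b<0$, set $\mathbf w_{b,i}:=\mathbf 0$, $N_i^{bk_0}:=V$, and $D_b:=0$. This is consistent with $\mathbf W_0=\mathbf 0$, and Assumption 4 then holds for windows that start at negative times as well.

Fix $a\ge0$. Form an undirected graph on the $m(B+2)$ pairs $(i,b)$ with $i\in V$ and $a-B\le b\le a+1$, by joining $(j,b)$ to $(i,b+1)$ whenever $j\in N_i^{bk_0}$. All copies of a node are connected to one another, because $i\in N_i^{bk_0}$. So the whole graph is connected, by Assumption 4.

Place the vertex $(i,b)$ at the point $\mathbf w_{b,i}$. The nonzero mixing weights are at least $1/m$, so the squared lengths of all the edges sum to at most $m\sum_{b=a-B}^aD_b$. Two vertices that realize $\delta_a$ are joined by a simple path, which has fewer than $m(B+2)$ edges. The triangle inequality and Cauchy–Schwarz along this path give

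$$\delta_a^2\le m^2(B+2)\sum_{b=a-B}^{a}D_b .$$

Each $D_b$ occurs for at most $B+1$ values of $a$. Therefore

$$v^2\le m^3(B+1)(B+2)\,\overline D\le\frac K2\,\overline D.\tag{10}$$

Together, (9) and (10) give $cv^2\le Kv\|\mathbf G\|_T$, which proves the lemma. ∎

### C. Proof of Theorem 1

By the definitions of $\mathbf G_a$ and $\mathbf H_a$,

$$\mathbf x_{a+1}-\mathbf x_a=\frac{\mathbf W_a(\mathbf A_a\mathbf 1-\mathbf 1)}{m}-\frac{\nabla f(\mathbf x_a)+(\mathbf G_a-\mathbf H_a)\mathbf 1}{mc}.$$

Given $\mathbf W_a$, the point $\mathbf x_a$ is fixed and, by (4), the first fraction has mean zero. Since $\nabla f$ is $m\ell$-Lipschitz, the descent inequality at $\mathbf x_a$ and (7) yield

$$\begin{aligned}\mathbb Ef(\mathbf x_{a+1})-\mathbb Ef(\mathbf x_a)&\le-\frac1{mc}\,\mathbb E\big\langle\nabla f(\mathbf x_a),\nabla f(\mathbf x_a)+(\mathbf G_a-\mathbf H_a)\mathbf 1\big\rangle+\frac{m\ell}2\,\mathbb E\delta_a^2\\&\le-\frac1{2mc}\,\mathbb E\|\nabla f(\mathbf x_a)\|^2+\frac1{2c}\,\mathbb E\|\mathbf G_a-\mathbf H_a\|^2+\frac{m\ell}2\,\mathbb E\delta_a^2 .\end{aligned}$$

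The second line uses $2|\langle\mathbf p,\mathbf q\rangle|\le\|\mathbf p\|^2+\|\mathbf q\|^2$ and $\|\mathbf M\mathbf 1\|^2\le m\|\mathbf M\|^2$. Write $\Delta:=f(\mathbf 0)-f^*$ and average over $a<T$. By Lemma 1 and $2\ell\le c$,

$$\gamma^2\le\frac{2mc\Delta}T+m(\sqrt e+\ell v)^2+mc\ell v^2\le\frac{2mc\Delta}T+2me+2mc\ell v^2.\tag{11}$$

It remains to eliminate $v$. Lemmas 1 and 2 give $cv\le K(\ell v+\sqrt e+\|\mathbf H\|_T)$. Since $K\ell\le c/2$, it follows that $cv\le2K(\sqrt e+\|\mathbf H\|_T)$. Squaring and using (8) and $c_*=32K^2\ell$, we get

$$2mc\ell v^2\le\frac{c_*}{2c}\big(me+m^2\zeta^2+\gamma^2\big)\le\frac{me}2+\frac{m^2c_*\zeta^2}{2c}+\frac{\gamma^2}2 .$$

Substituting this into (11) and moving $\gamma^2/2$ to the left proves (5).

Finally, we compare the thresholds. Since $m\ge2$, we have $(B+1)^2\le4^B\le4m^{2B-2}$, and so $K\le12m^{mB+1}$. Also, $1-\tau\le1-\tau^B=m^{-mB}$. Hence

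$$c_*\le4608\,m^{2mB+2}\ell\le\frac{6400\,m^2\ell}{(1-\tau)^2}=c_0 .$$

As $e\le e_\infty$ and $k_0\ge1$, bound (6) follows from (5). ∎

### D. Verification of Remarks 1 and 2

*Remark 1.* Take the complete graph on three nodes, with $t_1=t_2=3$, $t_3=2$, and no noise. Node 3 chooses its partner uniformly. Let $\mathbf b$ be a coordinate unit vector, and set

$$f_1(\mathbf w)=f_2(\mathbf w)=\tfrac12\|\mathbf w\|^2,\qquad f_3(\mathbf w)=\tfrac12\|\mathbf w-\mathbf b\|^2 .$$

With exact decoding, Assumptions 1–4 hold with $\ell=B=1$ and $\zeta^2=2/9$. All iterates are multiples of $\mathbf b$, so $e_\infty=0$. By induction, $\mathbf W_a=(p_a\mathbf b,p_a\mathbf b,q_a\mathbf b)$, where

$$p_{a+1}=\Big(1-\frac1c\Big)\frac{2p_a+q_a}3,\qquad q_{a+1}=\Big(1-\frac1c\Big)\frac{p_a+q_a}2+\frac1c .$$

For $c\ge1$, it follows that $3p_a+2q_a\to2$ and $q_a-p_a\to6/(5c+1)$. Hence

$$\|\nabla f(\mathbf x_a)\|=|2p_a+q_a-1|\to\frac{c-1}{5c+1}.$$

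Letting $T\to\infty$ in (6) would give $\big(\frac{c-1}{5c+1}\big)^2\le2c_0/c$, which is false for large $c$.

*Remark 2.* Node $i$ selects each of its other neighbours with probability $(t-1)/(|N_i|-1)\ge(t-1)/m$. As all $|N_i|$ are equal, this gives (4). Assumption 4 was used only to obtain (10), so it suffices to show that $v^2\le4m^4\overline D$.

Let $\rho_a$ be the diameter of the columns of $\mathbf W_a$. Cauchy–Schwarz along a simple path in the underlying graph gives

$$\mathbb E\rho_a^2\le\frac m2\,\mathbb E\sum_i\sum_{j\in N_i}\|\mathbf w_{a,i}-\mathbf w_{a,j}\|^2\le\frac{m^2}{2(t-1)}\,\mathbb E\sum_i\sum_{j\in N_i^{ak_0}}\|\mathbf w_{a,i}-\mathbf w_{a,j}\|^2 .$$

For each of the $t-1$ selected nodes $j\ne i$, we have

$$\|\mathbf w_{a,i}-\mathbf w_{a,j}\|^2\le2\|\mathbf w_{a,i}-\mathbf w_{a+1,i}\|^2+2\|\mathbf w_{a,j}-\mathbf w_{a+1,i}\|^2 .$$

The last double sum is therefore at most $2(t-1)tD_a$, and so $\mathbb E\rho_a^2\le m^3\,\mathbb ED_a$. Each model moves by at most $\sqrt{mD_a}$ in round $a$, so $\delta_a\le\rho_a+2\sqrt{mD_a}$. Since $m\ge2$, this gives $\mathbb E\delta_a^2\le4m^3\,\mathbb ED_a$, as required. ∎
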